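# Occam's Razor Without Traps: The Landscape of Asymptotically Optimal Description Length Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A description length objective is asymptotically optimal if its global minimum compresses every dataset as well as the best resource-bounded program, up to an additive constant. Such objectives exist for Transformers, but optimizers have failed to find their minima. We ask whether bad local minima are the price of this universality, and show that the answer depends on the posterior. With a factorized posterior of bounded precision, they are unavoidable for every architecture and every amount of overparameterization. If the data have two unrelated explanations of $k$ and $k'$ bits, our task forces every path between them through a codelength of about $k+k'$. With a mixture of three factorized posteriors, they can be removed. We construct a smooth, polynomial-size, asymptotically optimal objective for Transformer prompts in which every local minimum is within $o(1)$ bits of the global minimum. Moreover, every approximate local minimum compresses within three bits of every learning algorithm that fits the resource bound. Noisy stochastic gradient descent reaches such a point in polynomial time from any initialization.

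## 1 Introduction

The Minimum Description Length principle (MDL; Rissanen, 1978) turns Occam's razor into a training objective: count the bits of the model, add the bits of the data given the model, and minimize the total. In its ideal form, which goes back to Solomonoff (1964), the model is charged its Kolmogorov complexity. Every computable regularity in the data is then rewarded.

Recent work has brought this ideal closer to deep learning. Shaw et al. (2026) constructed differentiable objectives for Transformers whose minima match the ideal codelength up to an additive constant. Mușat (2026) related minimum weight norm to Kolmogorov complexity. Both guarantees concern the *global* minimum, while training is a local search. On a parity task, Shaw et al. obtained a model cost of $2.8\times10^6$ bits by training from a random initialization, against $8.7\times10^2$ bits for a hand-built solution. They left open the search for asymptotically optimal codes that can be optimized effectively.

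Some limit on optimization is certain, since no efficient method can compress pseudorandom labels. But cryptography says nothing about the shape of the objective. It also does not excuse failure on data that another efficient algorithm can compress. Must an objective that rewards every regularity have bad local minima? If not, can local search on one such objective do as well as every efficient learner? We answer both questions through the following contributions:

- We prove that *factorized codes have traps*. Moving between two parity rules that explain the same data costs their joint description length, up to lower-order terms. The bound is tight, and it does not depend on the architecture or the number of weights. It applies to the Gaussian mixture code of Shaw et al. at any fixed precision. (Section 4)
- We construct an asymptotically optimal code for Transformers in which *every local minimum is global*, up to a vanishing number of bits. Its posterior is a mixture of three factorized distributions. (Section 5)
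- We show that *every approximate local minimum* of the same objective is within three bits of every learner that fits the resource bound. Noisy SGD therefore matches all such learners from any initialization. (Section 5)

## 2 Background: Asymptotically Optimal Codes

We use the framework of Shaw et al. (2026). Inputs are token sequences, and labels lie in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. A *model function* $f$ maps an input to rational logits, whose softmax is $p(y\mid x;f)$. A dataset $D=(X,Y)$ has $n$ examples, and $p(Y\mid X;f)$ is the product of their probabilities. We write $\log$ for $\log_2$.

**Two-part codelength.** Fix a universal prefix Turing machine $T$ that writes the numerators and denominators of its logits in unary. Let $\mathcal Z_{T,R}$ be the set of programs that produce valid logits on every input within time and space $R$. Let $f_T^z$ be the function computed by $z$. Define

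$$\operatorname{cost}_D(z)=|z|-\log p(Y\mid X;f_T^z),\qquad C_R(D)=\min_{z\in\mathcal Z_{T,R}}\operatorname{cost}_D(z).$$

**Variational codes.** A variational code has a map $m$ from hypotheses to model functions, and a family of posteriors $\beta_\theta$ over hypotheses. It also has countably many priors $\alpha_\psi$, with costs satisfying $\sum_\psi2^{-L(\psi)}\le1$. Its objective is the bits-back codelength (Hinton & van Camp, 1993):

$$L_D(\psi,\theta)=L(\psi)+\mathrm{KL}[\beta_\theta\,\|\,\alpha_\psi]+\mathbb E_{h\sim\beta_\theta}\big[-\log p(Y\mid X;m(h))\big].\tag{1}$$

When there is a single prior, its cost is zero and we omit $\psi$. Shaw et al. train on (1). They also display a form with the expectation inside the logarithm, which agrees with (1) on the posteriors used in their optimality proofs.

A family of codes $\{M_R\}$ is *asymptotically optimal* if $\inf L_D\le C_R(D)+O(1)$, with a constant independent of $R$ and $D$.

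We use one published fact about Transformers.

**Fact 1** (Shaw et al., 2026, Appendix B.5). *For each universal prefix machine $U$, there are fixed attention and MLP weights, shared across layers, with the following property. For every $R'$ and $z\in\mathcal Z_{U,R'}$, a hard-attention Transformer encoder with these weights, $R'+2$ layers and $R'$ prompt tokens computes $f_U^z$. The bit $z_i$ enters only as one $\pm1$ entry of the $i$th prompt embedding.*

## 3 Problem Setting and Local Optimality

A dataset has *size at most $R$* if $1\le n\le R$ and each input has at most $R$ tokens. We strengthen asymptotic optimality by asking it of every local minimum.

**Definition 1** (trap-free family). An asymptotically optimal family $\{M_R\}$ is *trap-free* if, for all large $R$ and all datasets of size at most $R$, every local minimum satisfies $L_D\le C_R(D)+O(1)$.

An algorithm can only be expected to find approximate local minima. For a smooth objective, we call $\theta$ a *$\gamma$-local minimum* if $\|\nabla L_D(\theta)\|\le\gamma$ and $\nabla^2L_D(\theta)\succeq-\gamma I$. The right benchmark for such points is what efficient algorithms achieve.

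**Definition 2** (learnable codelength). Let $A_1,A_2,\dots$ be a standard enumeration of Turing machines, which we call *learners*. Each receives the sorted dataset and a fixed string $\omega$ of $R$ bits. Let $C_R^{\rm learn}(D)$ be the least value of $\operatorname{cost}_D(z)$ over the programs $z\in\mathcal Z_{T,R}$ that one of $A_1,\dots,A_R$ outputs within $R$ steps.

Our results hold for every $\omega$. Drawing it once at random therefore covers randomized learners. Examples of learners include Gaussian elimination, program synthesis, and training any network with Adam and then compressing it.

## 4 Factorized Codes

Most variational codes used in practice treat the weights as independent. We add only one assumption, which limits the information carried by a single weight.

**Definition 3** (factorized code). A code is *factorized* if its hypotheses are vectors $h=(h_1,\dots,h_d)$, its priors and posteriors are product distributions, and $\beta_\theta$ is continuous in $\theta$ in total variation. It has *precision* $V\ge1$ if every posterior marginal $\beta_i$ and prior marginal $\alpha_i$ at finite divergence satisfy

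$$\mathbb E_{\beta_i}\Big[\log^2\frac{d\beta_i}{d\alpha_i}\Big]\le V\cdot\mathrm{KL}[\beta_i\,\|\,\alpha_i].$$

**Proposition 1.** *(a) If each prior marginal is discrete, with mass at least $2^{-b}$ on each point of its support, one may take $V=b+3$. (b) If the marginals are Gaussian and each divergence is at most $b$ bits, one may take $V=9b+6$.*

Consider the Gaussian mixture family of Shaw et al. with weights in a fixed finite-precision format. Its prior parameters range over a finite set that does not depend on $R$. Part (a) therefore gives a single $V$ for the whole family.

**The two-rule task.** Let tokens and labels be binary, and let $k\ge k'\ge1$. Draw nonzero vectors $u\in\mathbb F_2^k$ and $u'\in\mathbb F_2^{k'}$ uniformly and independently. Each input $x=(x_1,x_2)$ is drawn uniformly subject to

$$\langle u,x_1\rangle=\langle u',x_2\rangle,$$

and its label is this common value. The data thus have a long explanation and a short one.

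To see which one a model uses, draw a uniform input on which the rules disagree, draw $h\sim\beta_\theta$, and sample a label from the model. Write $(1+\Delta(\theta))/2$ for the probability that this label follows the long rule.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Take any factorized code of precision $V$, let $n\ge Ck^{4/3}$, and put $\Gamma=CV^{1/3}k^{2/3}$. With probability at least $0.99$ over the two-rule task, all $(\psi,\theta)$ satisfy*

$$\Delta(\theta)\ge0\ \Longrightarrow\ L_D(\psi,\theta)\ge k-\Gamma,\qquad\quad\Delta(\theta)=0\ \Longrightarrow\ L_D(\psi,\theta)\ge k+k'-\Gamma.$$

Up to logarithms, $k$ and $k+k'$ are the Kolmogorov complexities $K(u)$ and $K(u,u')$. A factorized posterior that is undecided between the rules must therefore pay for both in full.

The idea of the proof is to sample the weights and then redraw a small fraction $\rho$ of them. If the posterior is undecided, this changes the rule with probability of order $\rho$. The two samples together then reveal both $u$ and $u'$. Yet they cost only $1+\rho$ times as much as one sample. The full proof is in B.2.

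**Corollary 1.** *Let $\{M_R\}$ be an asymptotically optimal family of factorized codes of precision $V$. Let $k$ be large, $n=k^2$, and $2\Gamma\le k'\le k/2$. For every sufficiently large $R$, the following hold with probability at least $0.98$.*

1. *The optimum satisfies $\inf L_D\le C_R(D)+O(1)\le k'+O(\log k)$.*
2. *Some point has $L_D\le k+O(\log k)$, and every path from it to a point with $L_D<k-\Gamma$ passes through $L_D\ge k+k'-\Gamma$. Along a path, $\theta$ moves continuously and $\psi$ may change arbitrarily.*
3. *If the parameter space is compact and $L_D$ is lower semicontinuous, there is a local minimum with $L_D\ge k-\Gamma$. In particular, the family is not trap-free.*

The trap is created by universality itself. The code must encode the long rule efficiently, because on some larger dataset that rule is the right answer. Removing examples can only lower the codelength of this encoding.

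The leading term $k+k'$ is tight. Consider a code with two program blocks and one bit that selects which block to run, all under the uniform prior. It can write the second program beside the first, move the selector, and then release the first block to the prior. This path never exceeds $k+k'+O(\log k)$.

## 5 Mixture Codes

A mixture of two posteriors can pay the average of two description lengths instead of their sum, so it escapes Theorem 1. This is not enough to remove local minima, because nothing yet guides the unused component toward a better program. Our second theorem supplies that guidance through a third, rarely used component.

**Theorem 2.** *For all large $R$, there is a variational code $M_R$ for a Transformer encoder with $\operatorname{poly}(R)$ layers, prompt tokens and posterior parameters. Its attention and MLP weights are fixed, and its prior on the trainable prompt weights is uniform. Its posterior is a mixture of three product distributions, indexed by an unconstrained real vector $\theta$. The family is asymptotically optimal. For every dataset of size at most $R$:*

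*(a) Every local minimum $\theta$ satisfies*
$$L_D(\theta)\le\min L_D+1/R\le C_R(D)+3.$$

*(b) Every $R^{-120}$-local minimum $\theta$ satisfies*
$$L_D(\theta)\le C_R^{\rm learn}(D)+3.$$

*(c) The objective and its derivatives up to order three are bounded by $\operatorname{poly}(R)$. An unbiased gradient estimate of norm $\operatorname{poly}(R)$ can be computed from $\operatorname{poly}(R)$ forward passes.*

Part (a) says that the family is trap-free. Parts (b) and (c) give a guarantee for training.

**Corollary 2.** *From any initialization, with probability at least $1-\delta$, SGD with added Gaussian noise visits a point with $L_D\le C_R^{\rm learn}(D)+3$ within $\operatorname{poly}(R,\log(1/\delta))$ steps.*

**Corollary 3.** *Suppose the examples are i.i.d. and the dataset has size at most $R$. With probability at least $1-\delta$, every $R^{-120}$-local minimum has test error at most $\big(C_R^{\rm learn}(D)+3+\log(1/\delta)\big)/n$, where labels are predicted by sampling from the model.*

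Each fixed program is the output of some learner. Hence $C_R^{\rm learn}(D)$ and $C_R(D)$ have the same limit as $R\to\infty$. The limiting guarantee previously known for the global minimum thus holds for a point that SGD finds.

### 5.1 A trap-free code for Transformers

The prompt holds two *program blocks*, and a trainable *gate* chooses which one to run. The other block is redrawn from the prior, so it costs nothing. The cost of the gate is slightly concave. At a local minimum one block is therefore idle, and the active block is essentially no worse than the idle one. It remains to make the idle block good.

With a small probability $\varepsilon$, the network runs a *probe* instead. The probe contributes $o(1)$ bits in total, but it dominates the gradient of every idle weight. The network never sees a label. By making a confident error on a randomly chosen label, however, it can give itself any efficiently computable expected loss above a fixed offset. We use this to train four groups of weights.

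- The *sketch* has an essentially convex objective whose minimizer encodes the dataset.
- Each *search block* is rewarded when its sample describes a solution below a given codelength. At an exact local minimum, it has found such a solution if one exists.
- The *register* copies the best search result. A concave cost keeps its content nearly deterministic even when the search is unfinished.
- The *idle program block* is pulled toward the best of the register's content and the learners' outputs.

All four are terms of one fixed objective, so each exerts a force on the others. The proof in Appendix C controls these forces at every approximate local minimum.

### 5.2 Limitations & practical considerations

Theorem 2 is an existence result. The interpreter is built by hand, only the prompt posterior is trained, and the probe runs the learners inside the forward pass. The polynomial degrees are very large, and we have not tried to reduce them.

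Part (a) does not give an efficient algorithm for the global minimum, because the search blocks can have exponentially small gradients. Some such gap is necessary if pseudorandom functions exist (Goldreich et al., 1986). An efficient algorithm that always reached $C_R(D)+O(1)$ would distinguish pseudorandom labels from random ones.

Theorem 1 shows that traps exist. It does not show that a given initialization falls into one, and we do not claim that it explains the prior collapse observed by Shaw et al. Its practical message is that changing the architecture, the width or the factorized prior cannot remove all traps.

## 6 Related Work

The framework and the Transformer emulation are due to Shaw et al. (2026). Blier & Ollivier (2018) observed that variational codes compress poorly in practice. Achille et al. (2021) related the difficulty of transfer between tasks to a complexity-based distance. Lubana et al. (2023) linked barriers along straight paths to differences in mechanism. Closest to Theorem 1, Sheng et al. (2025) show that mean-field optimizers collapse onto one of two suitably separated modes. Theorem 1 assumes nothing about the geometry of the modes, and it measures the barrier in bits along all paths.

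Abbe & Sandon (2020), Welper (2020) and Abbe et al. (2021) show that gradient descent on a designed network can emulate learning algorithms. Those results follow a trajectory from a prescribed initialization. Theorem 2 covers all approximate local minima, and its objective charges for all working memory. Abbe and Sandon already used random outputs to steer gradients, and they enumerated learners in the manner of Levin (1973). We borrow both ideas.

Ge et al. (2018) designed objectives without bad local minima for one-hidden-layer networks. Liang et al. (2018) and Kawaguchi & Kaelbling (2020) remove bad local minima by adding neurons, although descent can then escape to infinity. Our objective is periodic, so that cannot happen. Furman et al. (2026) show for tree tensor networks that benign minimum-norm minima can coexist with computational hardness. To our knowledge, no earlier work describes the local minima of an asymptotically optimal code.

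## 7 Conclusion

Universality does not force a description length objective to have bad local minima. Universality together with a factorized posterior of bounded precision does, with a barrier set by the joint complexity of the competing explanations. A mixture of three factorized posteriors removes the traps and lets local search match every efficient learner. It remains open whether a generic, fully trained network can play the role of our probe.

---

# Appendix

## A Additional Background

We use three standard tools. The first is a PAC-Bayesian bound in the style of McAllester (1999).

**Lemma 1.** *Let $D$ consist of $n$ i.i.d. examples, and let $\operatorname{acc}(h)=\mathbb E_{x,y}\,p(y\mid x;m(h))$. With probability at least $1-\delta$, all $(\psi,\theta)$ satisfy*
$$\mathbb E_{\beta_\theta}[1-\operatorname{acc}(h)]\le\frac{L_D(\psi,\theta)+\log(1/\delta)}{n}.$$

*Proof.* The variable $Z_\psi=\mathbb E_{\alpha_\psi}[p(Y\mid X;m(h))/\operatorname{acc}(h)^n]$ has mean 1. By Markov's inequality, $\sum_\psi2^{-L(\psi)}Z_\psi\le1/\delta$ with probability at least $1-\delta$. The Donsker–Varadhan inequality then gives
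$$\mathbb E_{\beta_\theta}[\log p(Y\mid X;m(h))-n\log\operatorname{acc}(h)]\le\mathrm{KL}[\beta_\theta\,\|\,\alpha_\psi]+L(\psi)+\log(1/\delta).$$
Rearrange and use $1-a\le-\log a$. ∎

**Noise stability.** Let $h$ have a product law, and obtain $h'$ by redrawing each coordinate independently with probability $\rho$. For bounded $A$, the orthogonal decomposition on product spaces (O'Donnell, 2014, Chapter 8) gives
$$\mathbb E[A(h)A(h')]\le(\mathbb EA)^2+(1-\rho)\operatorname{Var}A.\tag{2}$$

**Anticoncentration.** A sum of independent Bernoulli variables with total variance $\sigma^2$ takes any given value with probability at most $1/\sigma$. This follows by Fourier inversion, since its characteristic function has modulus at most $\exp(-2\sigma^2t^2/\pi^2)$ on $[-\pi,\pi]$.

## B Analysis of Factorized Codes

### B.1 Proof of Proposition 1

We work in nats. Converting to bits divides the resulting value of $V$ by $\ln2$.

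(a) For all real $s$,
$$s^2e^s\le(2+\max(s,0))\,(se^s-e^s+1).$$
For $s\le0$, this is the Taylor bound $1-s+s^2/2\le e^{-s}$. For $s\ge0$, it says that $e^s(s-2)+s+2\ge0$. That function is convex on $s\ge0$ and vanishes at $0$ together with its derivative.

Put $e^s=d\beta_i/d\alpha_i\le2^b$ and integrate against $\alpha_i$. The second moment is at most $2+b\ln2$ times the divergence.

(b) Standardize the prior, and let the posterior have mean $a$ and variance $v$. The divergence is $\kappa=(a^2+v-1-\ln v)/2$. The log-ratio has variance $a^2v+(v-1)^2/2$. This is at most $2\max(1,v)\kappa$, because $v-1-\ln v\ge(v-1)^2/(2\max(1,v))$. Since $\ln v\le v/2$, we also have $v\le4\kappa+2$. The second moment is thus at most $(9\kappa+4)\kappa$, with $\kappa\le b\ln2$. ∎

### B.2 Proof of Theorem 1

Take $C=2200$. We may assume $V\le k$, since otherwise $\Gamma\ge2k$. We need only consider points with $L_D\le2k$. Put $\rho=(V/k)^{1/3}\in[k^{-1/3},1]$.

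**Fourier coefficients.** Let $g_h(x)=p(0\mid x;m(h))-p(1\mid x;m(h))$. With $x$ uniform on $\mathbb F_2^{k+k'}$, define
$$A(h)=\mathbb E_x\big[g_h(x)(-1)^{\langle u,x_1\rangle}\big],\qquad B(h)=\mathbb E_x\big[g_h(x)(-1)^{\langle u',x_2\rangle}\big].$$
Both lie in $[-1,1]$. Conditioning $x$ on agreement or disagreement of the rules gives the densities $1\pm(-1)^{\langle u,x_1\rangle+\langle u',x_2\rangle}$. Hence
$$\operatorname{acc}(h)=\frac{1+A(h)+B(h)}2,\qquad\Delta(\theta)=\mathbb E_{\beta_\theta}[A-B].$$
Let $e=1-A-B\ge0$. By Lemma 1, except with probability $1/300$, all points under consideration satisfy
$$\mathbb E_{\beta_\theta}\,e\le2(2k+9)/n\le\rho/100.\tag{3}$$

**Resampling.** Given a product law, draw $h$ from it. Choose a set $S$ that contains each coordinate independently with probability $\rho$. Obtain $h'$ by redrawing the coordinates in $S$. Write $\tilde\alpha_\psi$ and $\tilde\beta_\theta$ for the laws of $(h,S,h')$ obtained from the prior and the posterior.

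We treat the two claims together, by setting
$$(W,j)=\big(A(h),\ k\big)\quad\text{or}\quad(W,j)=\big(A(h)B(h'),\ k+k'\big),$$
respectively.

**$W$ is small under every prior.** For fixed $(h,h')$, Parseval's identity shows that the average of $W^2$ over $u,u'$ is at most $4\cdot2^{-j}$. The laws $\tilde\alpha_\psi$ do not depend on $u,u'$. Apply Markov's inequality to $\sum_\psi2^{-L(\psi)}\mathbb E_{\tilde\alpha_\psi}W^2$. Except with probability $1/300$ for each of the two choices of $W$,
$$\mathbb E_{\tilde\alpha_\psi}W^2\le1200\cdot2^{L(\psi)-j}\quad\text{for all }\psi.\tag{4}$$
The three exceptional events have total probability at most $0.01$. Assume that none occurs.

**$W$ is large under the posterior.** We claim that
$$\mathbb E_{\tilde\beta_\theta}W\ge\rho/5.\tag{5}$$
If $\Delta\ge0$, then $\mathbb EA\ge(1-\mathbb Ee)/2\ge\rho/5$. This is (5) for the first choice of $W$.

If $\Delta=0$, then $a:=\mathbb EA=(1-\mathbb Ee)/2$ lies in $[0.495,0.5]$. Since $-e\le A\le1$, we have $A^2\le|A|\le A+2e$. Thus $\operatorname{Var}A\le a(1-a)+2\mathbb Ee$. Substituting $B(h')=1-A(h')-e(h')$ and using (2) and (3),
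$$\mathbb E[A(h)B(h')]\ge a-a^2-(1-\rho)\operatorname{Var}A-\mathbb Ee\ge\rho\,a(1-a)-3\mathbb Ee\ge\rho/5.$$

**Change of measure.** Let $K=\mathrm{KL}[\beta_\theta\,\|\,\alpha_\psi]\le2k$, and let $\iota_i=\log(d\beta_i/d\alpha_i)$. Then
$$Z:=\log\frac{d\tilde\beta_\theta}{d\tilde\alpha_\psi}=\sum_i\iota_i(h_i)+\sum_i\mathbf 1[i\in S]\,\iota_i(h'_i).$$
Under $\tilde\beta_\theta$, all the summands are independent. So $Z$ has mean $(1+\rho)K$, and by Definition 3 its variance is at most $(1+\rho)VK\le4Vk$.

Let $t=\sqrt{40Vk/\rho}$. By Chebyshev's inequality, the event $\mathcal G=\{Z\le(1+\rho)K+t\}$ fails with probability at most $\rho/10$. Since $|W|\le1$, (5) gives $\mathbb E_{\tilde\beta_\theta}[W\mathbf 1_{\mathcal G}]\ge\rho/10$. By Cauchy–Schwarz and (4),
$$\frac{\rho^2}{100}\le\mathbb E_{\tilde\beta_\theta}[W^2\mathbf 1_{\mathcal G}]\le2^{(1+\rho)K+t}\cdot1200\cdot2^{L(\psi)-j}.$$
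Therefore
$$L_D\ge L(\psi)+K\ge j-2\rho k-t-\log(120000/\rho^2).$$
The three subtracted terms are at most $2$, $7$ and $18$ times $V^{1/3}k^{2/3}$, respectively. ∎

### B.3 Proof of Corollary 1

Consider programs that predict by one of the two rules with a logit gap of $n$. They have lengths $k+O(\log k)$ and $k'+O(\log k)$. Each loses at most one bit on any $2n$ examples that obey its rule. They read at most $k+k'$ tokens, so they lie in $\mathcal Z_{T,R}$ for all $u,u'$ once $R$ is large. This proves part 1.

Let $D'$ consist of $n$ further examples, with uniform inputs labelled by the long rule. Asymptotic optimality on $D\cup D'$ gives a point $(\psi_0,\theta_0)$ of codelength at most $k+O(\log k)$. Losses are nonnegative, so the same bound holds on $D$ and on $D'$ separately.

For the distribution of $D'$, the accuracy of $h$ is $(1+A(h))/2$. By Lemma 1, with probability at least $0.99$ we have $\mathbb E_{\beta_{\theta_0}}A\ge1-O(1/k)$. Since $A+B\le1$, it follows that $\Delta(\theta_0)>0$.

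By Theorem 1, any point with $L_D<k-\Gamma$ has $\Delta<0$. Since $\Delta$ is continuous, a path from $\theta_0$ to such a point passes through $\Delta=0$. There $L_D\ge k+k'-\Gamma$. This proves part 2.

For part 3, minimize $L_D$ over the compact set $\{\Delta\ge0\}$. The minimum lies between $k-\Gamma$ and $k+O(\log k)$, and the latter is less than $k+k'-\Gamma$. So the minimizer lies in the open set $\{\Delta>0\}$ and is a local minimum. ∎

## C Analysis of Mixture Codes

Throughout, $R$ is sufficiently large in terms of $T$ and the alphabets. We work in nats and write $J=L_D\ln2$. Set
$$\bar n=\max(n,R),\qquad\Lambda=\lceil3\ln\bar n\rceil,\qquad\varepsilon=\frac1{\bar nR^{40}},\qquad N=R^2,\qquad\eta=R^{-3}.$$
Only the posterior uses $\bar n$. The prior does not depend on $n$, and the network always uses $\Lambda=\lceil3\ln R\rceil$. For datasets of size at most $R$, the two values of $\Lambda$ agree and $\varepsilon=R^{-41}$.

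### C.1 Building blocks

**Bits and switches.** A *bit* is a weight in $\{\pm1\}$ with uniform prior. A posterior with mean $x$ has divergence $\kappa(x)\in[0,\ln2]$, where $\kappa(0)=0$ and $\kappa'=\operatorname{artanh}$.

A *switch* is a weight in $[-1,1]$ with uniform prior, of which the prompt embedding stores only the sign. Its posterior with *mean* $x$ and *stiffness* $\lambda\ge0$ is uniform on
$$\big[-\ell(1-x)/2,\ \ell(1+x)/2\big],\qquad\ell=e^{-\lambda(1-x^2)}.$$
The sign has expectation $x$, and the divergence is $\ln2+\lambda(1-x^2)$. From now on we identify a switch with its sign.

**The objective of one block.** For $w\in\{\pm1\}^R$, let $f_w(x)$ be the output of $T$ on $x$ with $w$ on its program tape. If $T$ gives no valid output within $R$ steps, let $f_w(x)=0$. Unary output bounds each logit by $R$, so each example has loss at most $3R$. For $\mu\in[-\tanh\Lambda,\tanh\Lambda]^R$, define
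$$F(\mu)=\sum_i\kappa(\mu_i)+\mathbb E_w[-\ln p(Y\mid X;f_w)],$$
where the $w_i$ are independent with means $\mu_i$.

For a string $z$ with $|z|\le R$, written in $\pm1$, let $c^z=(\Lambda z_1,\dots,\Lambda z_{|z|},0,\dots,0)$. Under the means $\tanh c^z$, the sample $w$ fails to extend $z$ with probability at most $R\bar n^{-6}$. So for every dataset and every $z\in\mathcal Z_{T,R}$,
$$F(\tanh c^z)\le\operatorname{cost}_D(z)\ln2+3R^{-3}.\tag{6}$$
For datasets of size at most $R$, we also have
$$0\le F\le4R^2,\qquad|\partial_iF|\le2R^2.\tag{7}$$

**Candidates and scores.** A *candidate* is a vector $c\in([-\Lambda,\Lambda]\cap R^{-5}\mathbb Z)^R$. By (7),
$$\min_cF(\tanh c)\le\min F+2R^{-2}.\tag{8}$$
Encode candidates efficiently as strings in $\{\pm1\}^N$. Include a parity bit, so that distinct codewords differ in at least two places.

**Lemma 2.** *There are a string $\zeta$ of length $\operatorname{poly}(R)$ and a polynomial-time algorithm with the following property. Given $\zeta$, a dataset $D$ of size at most $R$ and a candidate $c$, it outputs $\operatorname{sc}(D,c)\in\{0,\dots,R^5\}$ with*
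$$|\operatorname{sc}(D,c)-R^2F(\tanh c)|\le1.$$
*A uniformly random $\zeta$ works with probability at least $1-2^{-R}$.*

*Proof.* Let $\zeta$ list $R^{11}$ uniform points of $[0,1]^R$, to $R$ binary digits. Thresholding them gives independent samples of $w$, up to an exponentially small error in total variation. The total loss of a sample lies in $[0,3R^2]$. By Hoeffding's inequality, the average loss deviates from its mean by $R^{-2}/4$ or more with probability at most $2e^{-R^3/72}$. There are $2^{O(R^2)}$ pairs $(D,c)$, so a union bound applies. Add the divergence term, multiply by $R^2$, and round. ∎

Fix such a $\zeta$. The next lemma combines the residue buckets of Ganguly & Majumder (2007) with the bit tests of Cormode & Muthukrishnan (2005).

**Lemma 3.** *There are at most $R^7$ efficiently computable features $\sigma_j(x,y)\in\{0,1\}$ such that any dataset of size at most $R$ can be recovered as a multiset, in polynomial time, from the counts $n_j=\sum_{(x,y)\in D}\sigma_j(x,y)$.*

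*Proof.* Encode examples as integers of $l=O(R)$ bits. For each of the first $lR$ primes, all of which are at most $R^3$, sort the examples into buckets by residue. For each bucket, count its members, and for each bit position count the members with that bit set. This uses $O(R^6)$ features. Set all features to zero on inputs longer than $R$ tokens.

A nonempty bucket contains only copies of one example exactly when each bit count is zero or equal to the bucket's total. It then reveals that example and its multiplicity. Every example is isolated in this way by some prime, because the product of its differences from the other distinct examples has fewer than $lR$ prime factors. ∎

### C.2 The code

**Weights.** A hypothesis consists of a binary *flag*, a *coin* $r\in\mathcal Y$, and the weights in the table below. The prior is uniform and independent on all of them. A bar denotes a posterior mean.

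| Weights | Number | Type | Range of each mean |
|---|---|---|---|
| gate $g$ | $1$ | switch, stiffness $R^{-2}$ | $[-1,1]$ |
| program blocks $w^+,w^-$ | $R$ each | bits | $[-\tanh\Lambda,\tanh\Lambda]$ |
| sketch rows $s_j$, one per feature | $R^{30}$ each | bits | $[-\frac12,\frac12]$ |
| search blocks $v^q$, for $0\le q\le R^5$ | $N$ each | switches, stiffness $0$ | $[-1+2\eta,\,1-2\eta]$ |
| register $b$ | $N$ | switches, stiffness $R^{-2}$ | $[-1,1]$ |

Each mean with range $[-a,a]$ is parameterized as $a\cos\theta_i$, with its own coordinate $\theta_i\in\mathbb R$.

**Posterior.** The flag, coin and gate are independent. The flag is 1 with probability $\varepsilon$, the coin is uniform, and the gate has mean $\bar g$.

- If the flag is 0, the block $w^g$ has independent entries with means $\bar w^g$. All other blocks follow the prior.
- If the flag is 1, all entries of all blocks are independent with their own means.

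This is a mixture of three product distributions.

**Model function.** If the flag is 0, the network outputs $f_{w^g}(x)$. If the flag is 1, it runs the following probe.

1. Round the average of each row $s_j$ to the nearest of the values $\tanh(i/2R)$, $0\le i\le R$, each computed to accuracy $R^{-2}$. Take the index $i$ as the count for feature $j$. Decode a dataset $\hat D$ with $\hat n$ examples by Lemma 3. If the counts do not come from a dataset of size at most $R$, use a fixed one-example dataset.
2. Say that block $q$ *succeeds* if $v^q$ encodes a candidate $c$ with $\operatorname{sc}(\hat D,c)\le q$. Let $\hat v$ be the successful block of least index, or $0$ if there is none.
3. Form a list of candidates. It contains the zero candidate, the candidate encoded by $b$ if there is one, and $c^z$ for each string $z$ that one of $A_1,\dots,A_R$ outputs on $(\hat D,\omega)$ within $R$ steps. Let $\hat c$ be the entry of least score on $\hat D$, with ties broken lexicographically.
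4. Define
$$t(x,y)=R^{37}-\frac1{2R}\sum_{j,i}\sigma_j(x,y)s_{ji}-R^6\,\#\{q\text{ that succeed}\}-R^3\langle\hat v,b\rangle-\frac{\langle\hat c,\,w^++w^-\rangle}{\hat n}.\tag{9}$$
Output the logit $-|\mathcal Y|\,t(x,r)$ for the label $r$, and zero for all other labels.

The last four terms of (9) are at most $R^{36}$, $R^6(R^5+1)$, $R^5$ and $R^2$ in absolute value. Hence $R\le t\le2R^{37}$.

The loss of the probe on $(x,y)$ is
$$\mathbf 1[r=y]\,|\mathcal Y|\,t(x,y)+\ln\big(|\mathcal Y|-1+e^{-|\mathcal Y|t(x,r)}\big).$$
Averaged over the coin, this equals
$$t(x,y)+\ln(|\mathcal Y|-1)+\text{a remainder in }[0,e^{-R}].\tag{10}$$

**Realization by a Transformer.** The model function reads at most $R+1$ tokens and runs in time $\operatorname{poly}(R)$. Its logits have numerators and denominators of magnitude $\operatorname{poly}(R)$.

Let $U$ be the prefix machine that behaves as $T$ if its first program bit is 0. Otherwise, $U$ reads $R$ in unary, then $\zeta$, $\omega$ and the sampled weights, and evaluates the model function. This machine is universal. Fact 1 with $R'=\operatorname{poly}(R)$ gives the required Transformer. Everything except the sampled weights is a fixed part of the code.

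**The objective.** Let $H$ be the binary entropy and $F^\pm=F(\bar w^\pm)$. The chain rule for divergence gives
$$J=2\ln2-H(\varepsilon)+R^{-2}(1-\bar g^2)+(1-\varepsilon)\Big[\frac{1+\bar g}2F^++\frac{1-\bar g}2F^-\Big]+\varepsilon G.\tag{11}$$
Here $G$ is the expected total loss of the probe, plus the divergences of all weights in the table except the gate. It does not depend on $\bar g$. We have $0\le G\le\bar nR^{38}$, so $\varepsilon G\le R^{-2}$.

Taking $\bar g=1$ and $\bar w^+=\tanh c^z$, and using (6), we get for every dataset
$$\min L_D\le C_R(D)+2+O(R^{-2}).\tag{12}$$
So the family is asymptotically optimal. From here on, $D$ has size at most $R$.

### C.3 Two lemmas on local minima

Put $\tau=R^{-60}$. At a $\tau^2$-local minimum of $L_D$, every coordinate satisfies
$$|\partial J/\partial\theta_i|\le\tau^2,\qquad\partial^2J/\partial\theta_i^2\ge-\tau^2.$$
Let $\Phi(x)$ denote $J$ as a function of one mean $x=a\cos\theta_i$, with the other means fixed. Always $\frac12\le a\le1$. Expected losses are linear in $x$, and $\kappa''\le\cosh^2\Lambda$ on the ranges used. Hence $|\Phi''|\le R^7$.

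**Lemma 4.** *At a $\tau^2$-local minimum, each mean $x$ satisfies the following.*

*(i) Either $|\Phi'(x)|\le2\tau$, or $x$ is within $\tau^2$ of the endpoint $-a\operatorname{sign}\Phi'(x)$.*

*(ii) If $a=1$ and $\Phi''=-2\lambda$ with $0<\lambda\le1$, then $1-|x|\le2\tau/\lambda$.*

*(iii) If $\Phi'(x)=\varepsilon(\operatorname{artanh}x-c+\xi)$ with $|\tanh c|\le a$, then $|x-\tanh c|\le|\xi|+3\tau/\varepsilon$.*

*Proof.* Put $d=a\Phi'(x)$. The first two derivatives of $J$ in $\theta_i$ are
$$-d\sin\theta_i\qquad\text{and}\qquad a^2\Phi''\sin^2\theta_i-d\cos\theta_i.$$

(i) If $|\Phi'(x)|>2\tau$, then $|d|>\tau$, and so $|\sin\theta_i|<\tau$. The second-order condition gives $d\cos\theta_i\le(1+R^7)\tau^2<\tau/2$. Since $|d\cos\theta_i|>\tau/2$, we must have $d\cos\theta_i<0$. Finally, $1-|\cos\theta_i|\le\sin^2\theta_i\le\tau^2$.

(ii) If $|\Phi'(x)|\le2\tau$, the second-order condition gives $2\lambda(1-x^2)\le3\tau$. Otherwise apply (i).

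(iii) If $|\Phi'(x)|\le2\tau$, use that $\tanh$ is 1-Lipschitz. If $\Phi'(x)<-2\tau$, then $x\le\tanh c+|\xi|$, while (i) gives $x\ge a-\tau^2\ge\tanh c-\tau^2$. The remaining case is symmetric. ∎

The second lemma concerns exact local optima. Put $p_0=e^{-R^4}$.

**Lemma 5.** *Let $S\subseteq\{\pm1\}^N$ be nonempty, with no two elements at Hamming distance one. Let $W$ take values in $[\frac12,2]$ on $S$ and in $[0,2p_0]$ elsewhere. Let $P(x)=\mathbb E\,W(v)$, where the $v_i$ are independent with means $x_i$. Then every local maximum of $P$ on $[-1+2\eta,1-2\eta]^N$ has the form $(1-2\eta)v^*$ with $v^*\in S$.*

*Proof.* Let $x$ be a local maximum. Let $I$ be the set of its coordinates that are not at an endpoint. As a function of these coordinates, $P$ is a multilinear polynomial, hence harmonic, and it has an interior local maximum. It is therefore constant. Thus
$$\mathbb E[W\mid v_I]=P(x)\quad\text{for every }v_I\in\{\pm1\}^I.\tag{13}$$

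For $i\notin I$, let $v_i^*=\operatorname{sign}x_i$, so that $\Pr[v_i\ne v_i^*]=\eta$. Local maximality gives $\mathbb E[W\mid v_i\ne v_i^*]\le\mathbb E[W\mid v_i=v_i^*]$. Hence $\mathbb E\big[W\mathbf 1[v_i\ne v_i^*]\big]\le\eta P(x)$. We also have $P(x)\ge\eta^N/2$ and $N\eta=1/R$. Therefore
$$\mathbb E\big[W\mathbf 1[v_i=v_i^*\text{ for all }i\notin I]\big]\ge(1-1/R)P(x)>2p_0.$$
So some $v^\circ\in S$ agrees with $v^*$ outside $I$. It follows that $\mathbb E[W\mid v_I=v_I^\circ]\ge(1-1/R)/2$.

Suppose $I$ is nonempty, and flip one coordinate of $v^\circ$ in $I$. The result is not in $S$, so the corresponding conditional expectation is at most $2p_0+2/R$. This contradicts (13). Hence $I$ is empty and $v^*=v^\circ\in S$. ∎

### C.4 Proof of Theorem 2(b)

Fix a $\tau^2$-local minimum. We use repeatedly that the derivative of an expectation with respect to a mean is half the expected effect of changing that sign from $-1$ to $+1$.

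**The sketch encodes the dataset.** By (9)–(11),
$$\frac{\partial J}{\partial\bar s_{ji}}=\varepsilon\Big(\operatorname{artanh}\bar s_{ji}-\frac{n_j}{2R}+\xi\Big),$$
where $\xi$ comes from the last three terms of (9) and the remainder in (10).

Summed over the dataset, those three terms are at most $2R^{12}$ in absolute value. They depend on $s_{ji}$ only through the rounded count of row $j$. Changing $s_{ji}$ changes this count only if the number of positive bits in the rest of the row takes one of at most $R$ values. That number has variance at least $\frac3{16}(R^{30}-1)$. By anticoncentration, the event has probability at most $3R^{-14}$. Hence $|\xi|\le7R^{-2}$.

Since $\tanh(n_j/2R)\le\tanh\frac12<\frac12$, Lemma 4(iii) applies and gives
$$|\bar s_{ji}-\tanh(n_j/2R)|\le8R^{-2}.$$
Consecutive values $\tanh(i/2R)$ are at least $1/(3R)$ apart. By Hoeffding's inequality, a row average deviates from its mean by $1/(8R)$ or more with probability at most $2\exp(-R^{28}/128)$. A union bound over the rows gives
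$$\Pr[\hat D\ne D]\le p_0.\tag{14}$$

**The target is nearly deterministic.** For a register mean, Lemma 4(ii) applies with $\lambda=\varepsilon R^{-2}=R^{-43}$. Thus $1-|\bar b_i|\le2R^{-17}$. So $b$ equals $b^*:=\operatorname{sign}\bar b$ except with probability at most $R^{-15}$.

Let $c^*$ be the candidate that step 3 selects when $\hat D=D$ and $b=b^*$. Then
$$\Pr[\hat n=n\text{ and }\hat c=c^*]\ge1-2R^{-15}.\tag{15}$$

**One block is idle.** For the gate, Lemma 4(ii) applies with $\lambda=R^{-2}$. By symmetry we may assume that $\bar g\ge1-2R^{-58}$. Lemma 4(i) then gives
$$\frac{\partial J}{\partial\bar g}=\frac{1-\varepsilon}2(F^+-F^-)-2R^{-2}\bar g\le2\tau.$$
Hence $F^+\le F^-+5R^{-2}$.

**The idle block equals the target.** The variables $\hat c$ and $\hat n$ do not depend on the program blocks. Therefore
$$\frac{\partial J}{\partial\bar w_i^-}=(1-\varepsilon)\frac{1-\bar g}2\,\partial_iF(\bar w^-)+\varepsilon\Big(\operatorname{artanh}\bar w_i^--\mathbb E\frac{n\hat c_i}{\hat n}+O(Re^{-R})\Big).$$
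By (7), the first term is at most $2R^{-56}=2\varepsilon R^{-15}$ in absolute value. By (15), $\mathbb E[n\hat c_i/\hat n]$ is within $R^{-13}$ of $c_i^*$. Lemma 4(iii) gives $|\bar w_i^--\tanh c_i^*|\le R^{-5}$. By (7) again,
$$F^-\le F(\tanh c^*)+2R^{-2}.$$

**Conclusion.** Substituting these bounds into (11),
$$J\le2\ln2+F(\tanh c^*)+9R^{-2}.\tag{16}$$
Suppose one of the first $R$ learners outputs $z\in\mathcal Z_{T,R}$ within $R$ steps. Then $c^z$ is on the list in step 3. By Lemma 2, $F(\tanh c^*)\le F(\tanh c^z)+2R^{-2}$. Together with (6) and (16), this gives
$$L_D\le\operatorname{cost}_D(z)+2+O(R^{-2})\le\operatorname{cost}_D(z)+3.\qquad∎$$

### C.5 Proof of Theorem 2(a)

An exact local minimum is a $\tau^2$-local minimum, so everything in C.4 applies. It is also a local minimum as a function of the means, because cosine is an open map onto $[-1,1]$.

Let $q^*$ be the least score of any candidate on $D$. Let $S$ be the set of codewords of the candidates that attain it.

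**Search block $q^*$ has found a solution.** Fix all means except $\bar v^{q^*}$. Compare two expected total losses of the probe: the loss when block $q^*$ is declared unsuccessful, and the loss when $v^{q^*}=v$. Let $nR^6W(v)$ be the first minus the second. Switches of stiffness zero have constant divergence, so
$$J=\text{constant}-\varepsilon nR^6\,\mathbb E\,W(v^{q^*}).$$

Condition on all sampled weights other than this block and the coin. If $v$ does not succeed, the two losses are equal. If it succeeds, the third term of (9) falls by $R^6$, the fourth changes by at most $2R^5$, and the others are unchanged. By (10), the difference in total loss then lies between $(1-3/R)nR^6$ and $(1+3/R)nR^6$.

By (14), a string in $S$ succeeds with probability at least $1-p_0$. Any other string succeeds with probability at most $p_0$. So $W$ satisfies the hypotheses of Lemma 5, and $\bar v^{q^*}=(1-2\eta)v^*$ for some $v^*\in S$.

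**The register holds that solution.** No block of lower index can succeed when $\hat D=D$. Hence $\hat v=v^*$ with probability at least $1-1/R-p_0$. In particular, $v_i^*\,\mathbb E\hat v_i\ge\frac12$ for every $i$. The variable $\hat v$ does not depend on $b$, so
$$\frac{\partial J}{\partial\bar b_i}=\varepsilon\big(-2R^{-2}\bar b_i-nR^3\,\mathbb E\hat v_i+\xi\big).$$
Here $\xi$ comes from the last term of (9) and the remainder in (10), so $|\xi|\le n(R^2+1)$. The derivative therefore has sign $-v_i^*$ and magnitude greater than $2\tau$. Lemma 4(i) gives $b^*=v^*$.

**Conclusion.** The list in step 3 now contains a candidate of score $q^*$, so $c^*$ has score $q^*$. By Lemma 2 and (8), $F(\tanh c^*)\le\min F+4R^{-2}$. By (16),
$$J\le2\ln2+\min F+13R^{-2}.$$
On the other hand, (11) and (7) show that every parameter vector satisfies
$$J\ge2\ln2-H(\varepsilon)+(1-\varepsilon)\min F\ge2\ln2+\min F-R^{-2}.$$
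The local minimum thus exceeds the global minimum by at most $14R^{-2}$ nats, which is less than $1/R$ bits. The second inequality in (a) follows from (12). ∎

### C.6 Proofs of Theorem 2(c) and Corollaries 2 and 3

The expected losses in (11) are multilinear in the means and bounded by $\operatorname{poly}(R)$ on the whole cube. Their partial derivatives obey the same bound. The divergence terms have three derivatives bounded by $\operatorname{poly}(R)$ on the stated ranges. There are $\operatorname{poly}(R)$ coordinates, and composition with cosines preserves such bounds.

The divergence terms and their derivatives are explicit. Each expected loss has an unbiased estimate from one sample of the weights. Each of its partial derivatives has an unbiased estimate from the same sample, evaluated with the relevant sign set to $+1$ and to $-1$. The gradient of (11) is an affine combination of these quantities with explicit coefficients. This proves part (c).

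For Corollary 2, we use the theorem of Jin et al. (2021) on perturbed SGD. Suppose a function is bounded, has Lipschitz gradient and Hessian, and has unbiased gradient estimates with bounded error. Then SGD with a suitable step size and isotropic Gaussian noise visits a $\gamma$-local minimum with probability at least $1-\delta$, from any initial point. The number of steps is polynomial in these bounds, the dimension, $1/\gamma$ and $\log(1/\delta)$. Apply this with $\gamma=R^{-120}$, and use parts (b) and (c).

Corollary 3 follows from part (b) and Lemma 1, since the prior and the network do not depend on the data. ∎
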